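# A Square-Root Law for Branch-and-Bound Verification under Low-Dimensional Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound can verify networks as large as object detectors against perturbations with few parameters, such as brightness or blur, but little is known about the number of branches it needs. We determine this number for fully connected Gaussian LeakyReLU networks of width $n$ and depth $L=o(\log n)$. With $k$ perturbation parameters, the smallest verification tree has $n^{k(1/2-2^{-L-1})+o(1)}$ leaves. The lower bound allows any mixture of input and neuron splits, optimal intermediate bounds, an exact treatment of the specification, and all convex-hull cuts on $n^{o(1)}$ neurons in each layer after the first. Under input splitting, allowing such cuts in the first layer too leaves the limiting exponent $k/2$ unchanged. Back-substitution on a uniform grid attains the bound. For $k=1$ we also find its leading constant, which shows that a $K$-fold gain in output tolerance, for example from tighter Intersection-over-Union bounds, saves only a factor $K^{2^{-L}}$ in branches. Finally, we give a Euclidean bounding method that escapes the lower bound and needs only $n^{k/4+o(1)}$ leaves.

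## 1 Introduction

Before a perception model is used in a safety-critical system, one would like a proof that it tolerates changes in brightness, contrast or blur. Verifiers obtain such proofs by combining convex relaxations with branch-and-bound [2–5]. Because these perturbations have few parameters, the approach reaches large models. The IoUCert framework of Brückner et al. [1] verifies object detectors with around ten million weights.

That work also exposes a gap in our understanding. Its optimal Intersection-over-Union (IoU) bounds are over 50% tighter than those of Cohen et al. [6]. Yet they save at most 3.6% of the branches in every reported setting with more than 100 branches. The cost model in [1, Appendix D] leaves both the number of explored branches and the number of saved branches as unknowns. It is therefore unclear how the cost of verification grows with the network, and which parts of a verifier are worth improving.

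We answer both questions for networks with Gaussian weights. Our contributions are as follows:

- We prove a lower bound on the size of every tree of input and neuron splits, even if it is chosen with full knowledge of the weights and uses strong multi-neuron cuts (Theorem 1).
- We show that back-substitution with input splitting attains the same exponent. For one parameter we determine its number of branches up to a factor $1+o(1)$ (Theorem 2). This quantifies the value of tighter IoU bounds and of the LeakyReLU relaxation of [1] (Corollary 3).
- We give a sound bounding method that lowers the exponent for deep networks from $k/2$ to $k/4$ (Theorem 4).

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, and Section 5 compares them with published measurements. Section 6 discusses their scope and Section 7 concludes. All proofs are in the appendices.

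## 2 Related Work

Most scalable verifiers relax each neuron separately, using the triangle relaxation [7] or linear back-substitution [2,3], and then split inputs or neurons [4,5]. Salman et al. [8] identified the limits of single-neuron relaxations. Stronger cuts use several inputs of a neuron [9] or several neurons at once [10,11]. Mao et al. [12] construct networks on which even these are incomplete, and compare the partitions that different relaxations need for exact bounds. Verification is hard in the worst case [13] and remains so under parameter noise [14]. Such constructions do not determine the size of the tree on a typical network.

The growth of relaxation errors has been studied for interval propagation at initialisation [15] and for linear relaxations [16]. Hanin and Rolnick [17] bound the expected number of activation regions on a $k$-dimensional domain by $O((nL)^k)$; see also [18]. For $k=1$ the regions can be enumerated directly [19].

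We borrow three ideas. Our choice of a bad leaf adapts the Prover–Delayer game of Pudlák and Impagliazzo [20]. Local linearity of random networks underlies the adversarial examples of [21]. Combining bound propagation with a Euclidean constraint on a whole layer is the idea behind SDP-CROWN [22].

In contrast to these works, we obtain matching upper and lower bounds on the size of verification trees for a natural distribution of deep networks. To our knowledge, these are the first such bounds.

## 3 Background

### 3.1 Networks and Perturbations

Fix $k\ge1$, a slope $\alpha\in[0,1)$, and linearly independent vectors $x_0,\dots,x_k$. The perturbed input is
$$x(t)=x_0+t_1x_1+\dots+t_kx_k,\qquad t\in[0,1]^k .$$
Additive brightness and linear interpolation towards a grey or blurred image have this form with $k=1$. With $\sigma(z)=\max\{\alpha z,z\}$, the network computes
$$z^1=W^1x(t),\qquad h^l=\sigma(z^l),\qquad z^{l+1}=W^{l+1}h^l\qquad(1\le l\le L).$$
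Hidden layers have width $n$. The output $z^{L+1}$ has $n_o=n^{o(1)}$ entries, such as box offsets and logits.

All weights are independent. Entries of $W^1$ are $N(0,1)$, and later entries are $N(0,s^2/n)$ with $s^2=2/(1+\alpha^2)$, as in He initialisation [23]. We let $n\to\infty$ with $1\le L=o(\log n)$, and write
$$\beta_L=\tfrac12-2^{-L-1}.$$

A specification is a set $\mathcal S\subseteq\mathbb R^{n_o}$ of safe outputs, which may depend on the weights. It is *non-trivial* if it does not contain all of $[-\log n,\log n]^{n_o}$.

### 3.2 Branch-and-Bound Verification

A *tree* splits each internal node in one of two ways. An *input split* cuts the parameter domain by an arbitrary hyperplane. A *neuron split* imposes $z^l_u\ge0$ or $z^l_u\le0$ on a hidden neuron not yet split on that path. Each leaf thus carries a polytope $Q$ and a set of sign constraints.

Given group sizes $m_1,\dots,m_L\ge1$, we relax a leaf by convex sets $\mathcal P_l$ of trajectories $p=(t,z^1,h^1,\dots,z^l)$.

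1. $\mathcal P_1$ consists of the pairs $(t,W^1x(t))$ with $t\in Q$ that meet the sign constraints of layer 1.
2. $\mathcal H_l$ consists of the pairs $(p,h)$ such that, for every set $G$ of at most $m_l$ neurons,
$$(p,h_G)\in\operatorname{conv}\{(p',\sigma(z^l_G(p'))):p'\in\mathcal P_l\}.$$
3. $\mathcal P_{l+1}$ consists of the trajectories $(p,h,W^{l+1}h)$ with $(p,h)\in\mathcal H_l$ that meet the sign constraints of layer $l+1$.

The tree *certifies* $\mathcal S$ if, at every leaf, all outputs of $\mathcal P_{L+1}$ lie in $\mathcal S$.

This model is generous to the verifier. Each hull involves all earlier variables, all overlapping groups are used, and the specification is checked exactly. With $m_l=1$ it is at least as tight as the triangle relaxation with optimal forward intermediate bounds and the cuts of [9]. Larger groups capture the cuts of [10,11].

### 3.3 Back-Substitution

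Back-substitution [2,3] computes an interval $[\underline z_u,\overline z_u]$ for each neuron and encloses its activation between two lines $f_u^-$ and $f_u^+$. A stable neuron is represented exactly. For an unstable neuron, $f_u^+$ is the chord and $f_u^-(z)=\tilde\alpha z$. We consider the two rules compared in [1]:

- The *fixed rule* takes $\tilde\alpha=\alpha$. For it we set $\kappa=1$.
- The *area rule* takes $\tilde\alpha=\alpha$ if $\overline z_u<|\underline z_u|$, and $\tilde\alpha=1$ otherwise. For it we set $\kappa=\frac12$.

An *output test*, such as an IoU bounding routine, then accepts or rejects the cell on the basis of its output intervals. Let $c$ be the true output at the centre of the cell. The test has *tolerance* $(\gamma_-,\gamma_+)$ if it accepts whenever every interval lies strictly inside $c_i\pm\gamma_-$, and rejects whenever every interval contains $c_i\pm\gamma_+$. The first condition expresses a robustness margin that the test can detect. The second holds for every sound test when some unsafe output lies within $\ell_\infty$-distance $\gamma_+$ of $c$.

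## 4 Method

### 4.1 A Lower Bound for All Branching Strategies

**Theorem 1.** *Fix $0<\varepsilon\le1/20$, and let all group sizes be at most $m=n^{o(1)}$. With probability $1-o(1)$, the following hold for every non-trivial specification and every tree that certifies it.*

*(a) If $m_1=1$, the tree has at least $n^{k(\beta_L-\varepsilon)}$ leaves.*

*(b) If the tree uses only input splits and $L\ge1/\varepsilon$, it has at least $n^{k(1/2-\varepsilon)}$ leaves, even when $m_1=m$.*

*Proof.* See Appendix B.

The mechanism is as follows. Suppose that the relaxation lets any small group of neurons in a layer move by $w$. About $nw$ neurons lie within $w$ of zero, and their activations can then be raised independently by about $w$. This lets any small group in the next layer move by about $\sqrt n\,w^2$. The uncertainty therefore grows as soon as $w$ exceeds $n^{-1/2}$.

A neuron split could remove some of this freedom. However, when the neuron is close to zero the relaxation can reach both children, so we may follow the smaller subtree. This can happen only logarithmically often, which is too rarely to stop the growth.

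### 4.2 The Exact Number of Branches

For $k=1$, let $\nu(t)=\|x(t)\|_2$ and let $\omega(t)$ be the speed of the unit vector $x(t)/\nu(t)$. Put $\mu=\sqrt{2/\pi}$ and define polynomials
$$P_0(a)=0,\qquad P_{l+1}(a)=P_l(a)+a^2+2\mu aP_l(a)+P_l(a)^2 .$$
With $P_L^{-1}$ the inverse on $[0,\infty)$, set
$$B=\frac{\kappa(1-\alpha)s\sqrt n}{2\pi},\qquad \mathcal N(\gamma)=\int_0^1\frac{B\,\omega(t)}{2P_L^{-1}\big(B\gamma/\nu(t)\big)}\,dt .$$

**Theorem 2.** *Fix $0<\gamma_-\le\gamma_+$. With probability $1-o(1)$, the following hold for both slope rules and every output test of tolerance $(\gamma_-,\gamma_+)$.*

*(a) All cells of a uniform grid of $n^{k\beta_L+o(1)}$ cubes are accepted.*

*(b) Let $k=1$, and let $N$ be the least number of accepted intervals, with endpoints in $n^{-2}\mathbb Z$, that partition $[0,1]$. Then*
$$(1-o(1))\,\mathcal N(\gamma_+)\le N\le(1+o(1))\,\mathcal N(\gamma_-).$$

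*Proof.* See Appendix C.

By Theorems 1(a) and 2(a), a non-trivial specification that holds with a fixed margin has a smallest tree with $n^{k\beta_L+o(1)}$ leaves when $m_1=1$. For growing depth this is $n^{k/2+o(1)}$, the square root of the bound on activation regions in [17].

**Corollary 3.** *In the setting of Theorem 2(b):*

*(i) Changing the output test changes $N$ by a factor of at most $(\gamma_+/\gamma_-)^{2^{-L}}+o(1)$.*

*(ii) If $\gamma_-=\gamma_+$ or $L\to\infty$, the fixed rule needs $2^{1-2^{-L}}+o(1)$ times as many leaves as the area rule.*

*(iii) If $L/\log\log n\to\infty$, and $\vartheta$ is the angle between $x(0)$ and $x(1)$, then*
$$N=(1+o(1))\,\frac{\kappa(1-\alpha)s}{4\pi T}\,\vartheta L\sqrt n,\qquad T=\frac{\arccos\mu}{\sqrt{1-\mu^2}}=1.073\ldots$$

*Proof.* See Appendix C.4.

The formula in (iii) does not involve the specification. In a deep network the output intervals pass from very narrow to very wide within a factor $1+o(1)$ in the size of the cell. Every output test sees the same threshold.

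### 4.3 Euclidean Residual Bounds

The relaxations of Theorem 1 let many neurons behave as if each had been moved far. No single trajectory moves them all, but constraints on small groups cannot detect this. We therefore bound the Euclidean distance of each layer from its linearisation.

Consider a cell $t_0+[-\delta,\delta]^k$. Let $c^l=z^l(t_0)$ and $D^l=\operatorname{diag}\sigma'(c^l)$, with $\sigma'(0)=1$. Define
$$g^1=W^1[x_1\cdots x_k],\qquad g^{l+1}=W^{l+1}D^lg^l,\qquad J_{l,j}=D^lW^l\cdots D^{j+1}W^{j+1},$$
with $J_{l,l}=I$, and let $A^l=W^{L+1}J_{L,l}$. Then compute
$$d^l_u=\delta\|g^l_u\|_1,\qquad q^l_u=(d^l_u-|c^l_u|)_+,\qquad V_l=\{u:|c^l_u|\le d^l_u+\delta\},$$
$$R_1=0,\qquad R_{l+1}=\|W^{l+1}\|_2\,\big(R_l+\|q^l\|_2\big).$$

**Theorem 4.** *For arbitrary weights, every $t$ in the cell and every output $i$,*
$$|z_i^{L+1}(t)-c_i^{L+1}|\le d_i^{L+1}+\sum_{l=1}^L\Big(\sum_u|A^l_{iu}|\,q^l_u+R_l\|A^l_{i,V_l}\|_2+\frac{R_l^2}{4\delta}\|A^l_i\|_\infty\Big).\tag{1}$$
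*For Gaussian weights, with probability $1-o(1)$, the right-hand side is $o(1)$ on all cells of a uniform grid of $n^{k/4+o(1)}$ cubes.*

*Proof.* See Appendix D.

Once the spectral norms are known, a cell costs $k+1$ forward passes and $n_o$ backward passes. Since $\beta_L>1/4$ for $L\ge2$, this method needs polynomially fewer leaves than every verifier covered by Theorem 1(a).

## 5 Evaluation

We report no new experiments, but Corollary 3 can be compared with the measurements in [1].

**Bound tightness.** Suppose that halving the width of the IoU bounds doubles the tolerance of the output test. In the limit of large width, the number of leaves then falls by a factor $2^{2^{-L}}$. This is about $1.044$ for $L=4$ and $1.011$ for $L=6$. Small savings, like those measured in [1], are thus what the model predicts. The agreement is qualitative, because those detectors are trained and convolutional.

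**Activation relaxation.** The slope rule acts in every layer, so its benefit does not vanish with depth. In our model the area rule asymptotically halves the number of leaves. In the regime of Corollary 3(iii), the leak enters through the factor $(1-\alpha)/\sqrt{1+\alpha^2}$.

## 6 Scope and Limitations

Inequality (1) holds for all weights. The other results concern fully connected Gaussian networks without biases. They do not cover training, weight sharing or pooling. They are asymptotic, and the $n^{o(1)}$ in Theorem 4 hides a factor exponential in $L$, so its practical benefit remains to be tested.

Theorem 1 models verifiers that propagate constraints forwards. It does not cover tightening an early layer with constraints from later layers, exact hulls spanning several activation layers, or cuts learned in other branches. We also leave open the combination of neuron splits with multi-neuron cuts in the first layer.

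## 7 Conclusion

On deep Gaussian networks, branch-and-bound with local convex relaxations needs about $\sqrt n$ pieces per perturbation parameter. Better branching, multi-neuron cuts and exact output tests each leave this exponent unchanged. A single Euclidean constraint per layer halves it. For the verification of larger detectors, this suggests that the largest gains lie in bounding the joint error of whole hidden layers.

## A Notation and Gaussian Estimates

We write $a\lesssim b$ if $a\le n^{o(1)}b$, and $a\approx b$ if also $b\lesssim a$. The $o(1)$ is deterministic and uniform over layers and cells. Fixed powers of $\log n$, $m$, $n_o$ and $3^L$ are all $n^{o(1)}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\log^4n))$. We may intersect $\exp(O(\log^2n))$ such events. An object is *$l$-adapted* if it is a function of $W^1,\dots,W^l$. We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the standard tail bound for the norm of a Gaussian matrix [24].

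**Lemma 5.** *For fixed $t_0$, the following hold w.o.p., in the notation of Section 4.3.*

*(i) $\|W^l\|_2\le3$ for $l\ge2$. Hence $\|J_{l,j}\|_2\lesssim1$.*

*(ii) For any given $l$-adapted vector $v$, $\|W^{l+1}v\|_\infty\lesssim\|v\|_2/\sqrt n$.*

*(iii) Every column of $J_{l,j}$ has norm $1+o(1)$. Given the earlier layers, the vectors $(c^l_u,g^l_u)$ are i.i.d. centred Gaussians whose covariance is within $o(1)$ of the Gram matrix of $x(t_0),x_1,\dots,x_k$. In particular $|c_u^l|,\|g_u^l\|_1\lesssim1$.*

*(iv) For $l\le L$ and any given $(l-1)$-adapted $w\in[n^{-2/3},1]$, there are $\Theta(nw)$ neurons with $|c^l_u|\le w$. Of these, $\Theta(nw)$ also have $\|g^l_u\|_1\ge1$.*

*Proof.* Parts (i) and (ii) are standard tail bounds.

For (iii), let $l\ge2$ and let $v$ be $(l-1)$-adapted. Then $\|D^lW^lv\|_2^2$ is a sum of the conditionally i.i.d. sub-exponential terms $\sigma'(W^l_u\cdot h^{l-1}(t_0))^2\,(W^l_u\cdot v)^2$. Negating the row $W^l_u$ exchanges the two slopes and preserves the second factor. Each term therefore has mean $\frac{1+\alpha^2}{2}s^2\|v\|_2^2/n=\|v\|_2^2/n$, and Bernstein's inequality gives $\|D^lW^lv\|_2=(1\pm n^{-1/3})\|v\|_2$. For $l=1$ the same holds with an extra factor $\sqrt n/s$. Iterate this for coordinate vectors, and for $x(t_0),x_1,\dots,x_k$ and their pairwise sums.

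Part (iv) follows from (iii) and Bernstein's inequality, because the Gram matrix is positive definite uniformly in $t_0$. ∎

## B Proof of Theorem 1

### B.1 Steering a Small Group of Neurons

Let $m_*=\max\{m,n_o,\lceil k\log_2n\rceil\}$ and $M_*=\lceil4m_*^2\log^4n\rceil$.

**Lemma 6.** *Let $v_1,\dots,v_M$ be $l$-adapted orthogonal vectors of length $r$, with $M\ge M_*$. For each set $G$ of at most $m_*$ neurons of layer $l+1$, there is an $(l+1)$-adapted linear map $\rho\mapsto\lambda(G,\rho)\in\mathbb R^M$ with the following property. W.o.p., for all $G$ and $\rho\in\mathbb R^G$, the vector $\phi(G,\rho)=W^{l+1}\sum_j\lambda_jv_j$ satisfies*
$$\phi_G=\rho,\qquad\|\phi_{G^c}\|_\infty\lesssim\frac{\|\rho\|_\infty}{\sqrt M},\qquad\|\lambda\|_\infty\lesssim\frac{\sqrt n\,\|\rho\|_\infty}{rM}.$$

*Proof.* Given the earlier layers, $X=\frac{\sqrt n}{sr}W^{l+1}[v_1\cdots v_M]$ has i.i.d. standard Gaussian entries. W.o.p. these are at most $\log^2n$ in absolute value, and the entries of $XX^\top/M-I$ are at most $\chi=\log^2n/\sqrt M$ in absolute value. Since $m_*\chi\le\frac12$, we have $\|(X_GX_G^\top)^{-1}\rho\|_\infty\le2\|\rho\|_\infty/M$. Take
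$$\lambda=\frac{\sqrt n}{sr}X_G^\top(X_GX_G^\top)^{-1}\rho .$$
Then $\phi_G=\rho$, the other entries of $\phi$ are at most $2m_*\chi\|\rho\|_\infty$ in absolute value, and the bound on $\lambda$ follows. ∎

### B.2 Choosing a Leaf

Let $\eta=\varepsilon/3$. In case (a), put $a=\varepsilon+2^{-L-1}$ and $l_0=1$. In case (b), put $a=\varepsilon$ and $l_0=2+\lceil1/(4\varepsilon)\rceil$. Define $\delta=n^{-1/2+a}$, $w_{L+1}=n^\eta$, and
$$w_l=n^{-1/2+a_l},\qquad a_l=\min\{\eta+2^{l-l_0}(a-\eta),\ \tfrac13\}\qquad(l_0\le l\le L).$$
In both cases $3\eta\le a\le\frac13-\eta$ and $2^{L-l_0}(a-\eta)\ge\frac14$. Hence $w_{l_0}=\delta$ and $a_L\ge\frac14+\eta$. For $l_0\le l\le L$ it follows that
$$w_{l+1}\le n^{-\eta}\sqrt n\,w_l^2,\qquad\delta\le n^{-\eta}w_{l+1},\qquad w_l^{3/2}\le n^{-1/12}w_{l+1}.\tag{2}$$

Suppose that a tree has $N\le\delta^{-k}$ leaves. Send each point $t\in\delta\mathbb Z^k\cap[0,1]^k$ down the tree by the following rules.

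- At an input split or a first-layer split, move to a child whose new constraint $t$ satisfies.
- At a split in layer $l\ge2$ with $|z^l_u(t)|>w_l$, follow the sign of $z^l_u(t)$.
- At any other split, move to the child with fewer leaves, breaking ties arbitrarily. Call this split *exceptional*.

Each exceptional split at least halves the number of remaining leaves, so a path has at most $\log_2N\le k\log_2n$ of them. There are more than $N$ grid points, so two of them, $t_0$ and $t_1$, reach the same leaf. We work in this leaf.

Let $t'$ be the point at distance $\delta$ from $t_0$ in the direction of $t_1$. Input and first-layer constraints are linear in $t$, so they hold on the segment $[t_0,t']$. Let $F_l$ be the set of neurons of layer $l$ whose splits were exceptional for $t_0$. For $l\ge2$, a constraint $\varsigma_uz^l_u\ge0$ of the leaf, with $\varsigma_u=\pm1$, satisfies
$$\varsigma_uc^l_u>w_l\quad(u\notin F_l),\qquad\varsigma_uc^l_u\ge-w_l\quad(u\in F_l).\tag{3}$$

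The vectors constructed below depend on the tree only through $t_0$, $t_1$ and the signed sets $F_l$. There are $\exp(O(\log^2n))$ choices of these data. We may therefore treat them as fixed in every probabilistic estimate and take a union bound. Membership in the leaf's relaxation then follows deterministically from those estimates and (3).

### B.3 Amplification

A *cube* at layer $l$ consists of a centre $h$ and $M$ orthogonal generators $v_j$ of common length $r$, all $l$-adapted, such that for a single trajectory $p$,
$$\Big(p,\ h+\sum_j\lambda_jv_j\Big)\in\mathcal H_l\qquad\text{for all }\lambda\in[-1,1]^M .$$
Its *deviation* is $\Delta_l=\|h-h^l(t_0)\|_2/\sqrt n$. Appending the next pre-activation gives a trajectory $p(\lambda)$ that is affine in $\lambda$. For $l\ge l_0$, call the cube *good* if
$$M\approx nw_l,\qquad r\approx w_l,\qquad\Delta_l\lesssim\delta+w_l^{3/2}.$$

**Lemma 7.** *If layer $l_0$ has a good cube, then the outputs of $\mathcal P_{L+1}$ include $[-\log n,\log n]^{n_o}$.*

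*Proof.* Take a good cube at layer $l$. Write $w=w_{l+1}$ and $y^\circ=W^{l+1}h$. Lemma 5(ii) and (2) give $\|y^\circ-c^{l+1}\|_\infty=o(w)$. Whenever $\|\rho\|_\infty\le3w$, Lemma 6 and (2) give
$$\|\lambda(G,\rho)\|_\infty=o(1),\qquad\|\phi(G,\rho)_{G^c}\|_\infty\lesssim w_l^{3/2}\le n^{-1/12}w.\tag{4}$$

If $l=L$, take $G$ to be the set of all outputs. The relaxation then reaches $y^\circ+[-n^\eta,n^\eta]^{n_o}$. This contains the required set because $\|y^\circ\|_\infty=o(n^\eta)$. For $l<L$ we construct a good cube at layer $l+1$.

*Step 1: Repair the exceptional constraints.* Let $\lambda_0=\lambda(F_{l+1},3w\varsigma)$ and $y=y^\circ+\phi(F_{l+1},3w\varsigma)$. By (3) and (4), $y$ satisfies every sign constraint of layer $l+1$ with slack at least $(1-o(1))w$. Hence, for $|G|\le m$ and $\|\rho\|_\infty\le w/2$, both trajectories $p(\lambda_0\pm\lambda(G,\rho))$ lie in $\mathcal P_{l+1}$. Their midpoint is $p(\lambda_0)$, and their pre-activations on $G$ are $y_G\pm\rho$.

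*Step 2: Raise the activations near zero.* Let $U=\{u\notin F_{l+1}:|c_u^{l+1}|\le w/8\}$. Then $|U|=\Theta(nw)$, and $|y_u|\le w/4$ on $U$. For $\zeta_u\ge0$,
$$\tfrac12\big(\sigma(y_u+\zeta_u)+\sigma(y_u-\zeta_u)\big)=\sigma(y_u)+\tfrac{1-\alpha}{2}(\zeta_u-|y_u|)_+ .$$
Put $r'=(1-\alpha)w/16$, and let $\xi$ be supported on $U$ with entries in $[0,2r']$. Choose $\zeta\in[0,w/2]^n$, supported on $U$, so that the last term equals $\xi_u$ for every $u$. Step 1 with $\rho=\zeta_G$ shows that $(p(\lambda_0),\sigma(y)+\xi)$ meets the hull constraint of every group $G$. We obtain a cube with centre $\sigma(y)+r'\mathbf 1_U$ whose generators are the coordinate vectors of $U$ scaled by $r'$.

*Step 3: Bound the deviation.* By (4), $\|y-y^\circ\|_2\lesssim w+\sqrt n\,w_l^{3/2}\lesssim\sqrt n\,w^{3/2}$. Since $\sigma$ is 1-Lipschitz,
$$\Delta_{l+1}\le3\Delta_l+n^{o(1)}w_{l+1}^{3/2}.$$
The number and length of the generators are set afresh in each layer, so only the factor 3 compounds. As $3^L=n^{o(1)}$, all the cubes are good, uniformly in $l$. ∎

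### B.4 The First Good Cube

For $l\le l_0$, let $U_l=\{u:z^l_u(t_0)\le-\delta,\ z^l_u(t')\ge\delta\}$. We claim that $|U_l|=\Theta(n\delta)$ w.o.p.

Given the earlier layers, the pairs $\big(z_u^l(t_0),(z_u^l(t')-z_u^l(t_0))/\delta\big)$ are i.i.d. centred Gaussians. Their covariance has eigenvalues $\Theta(1)$. For $l=1$ this follows from linear independence. For the next layer, the covariance is $s^2/n$ times the Gram matrix of the corresponding two activation vectors. It is bounded above because $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. It is bounded below by the contribution of the pairs in $[1,2]\times[-1,1]$, on which $\sigma$ acts as the identity. Since $l_0$ is constant, each neuron lies in $U_l$ with conditional probability $\Theta(\delta)$, and the claim follows.

**Case (a).** Let $p$ be the true trajectory at the midpoint of $[t_0,t']$, with first-layer pre-activation $y$. For $u\in U_1$, the average of the activations at the two endpoints exceeds $\sigma(y_u)$ by at least $(1-\alpha)\delta/2$. Since $m_1=1$, we have $(p,\sigma(y)+\xi)\in\mathcal H_1$ for every $\xi$ supported on $U_1$ with entries in $[0,(1-\alpha)\delta/2]$. This is a good cube.

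**Case (b).** There are no sign constraints, so all true trajectories over $[t_0,t']$ are feasible.

We first find a small cube at layer 1. Divide the segment into $2M_*$ equal parts, and let $\bar h_0,\dots,\bar h_{2M_*}$ be the first-layer activations at the division points. The $M_*$ vectors $\bar h_{2j-2}-2\bar h_{2j-1}+\bar h_{2j}$ have disjoint supports, because each neuron changes sign at most once. The claim above, applied to a segment of length $\delta/M_*$, shows that each has $\Omega(n\delta/M_*)$ entries of size at least $(1-\alpha)\delta/M_*$. Their norms are thus $\gtrsim\sqrt n\,\delta^{3/2}$.

Add these vectors to the mean of the $\bar h_j$, with coefficients at most $1/(4M_*+2)$ in absolute value. The result is a convex combination of the $\bar h_j$ with the same mean value of $t$. After shrinking the generators to a common length, we obtain a cube with $\Delta_1\lesssim\delta$ and $rM/\sqrt n\gtrsim\delta^{3/2}$.

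Next we enlarge it. Take a cube at a layer $l<l_0$ with $\Delta_l\lesssim\delta$, and let $y^\circ=W^{l+1}h$. By Lemma 5(ii), the vectors $y^\circ$, $z^{l+1}(t_0)$ and $z^{l+1}(t')$ are within $\ell_\infty$-distance $n^{o(1)}\delta$ of one another. We can therefore choose a deterministic $\theta=n^{-o(1)}\le\frac12$ such that
$$y^-=(1-\theta)z^{l+1}(t_0)+\theta y^\circ,\qquad y^+=(1-\theta)z^{l+1}(t')+\theta y^\circ$$
satisfy $y_u^-\le-\delta/2$ and $y_u^+\ge\delta/2$ on $U_{l+1}$.

By Lemma 6 there is $r'\approx\min\{rM/\sqrt n,\delta\}$, with $r'\le\delta/2$, such that $\lambda=\lambda(G,\zeta_G/\theta)$ lies in $[-1,1]^M$ whenever $|G|\le m$ and $\|\zeta\|_\infty\le r'$. Let such a $\zeta$ be supported on $U_{l+1}$, and let $p_0,p'$ be the true trajectories at $t_0,t'$. The trajectories
$$(1-\theta)p_0+\theta p(-\lambda)\qquad\text{and}\qquad(1-\theta)p'+\theta p(\lambda)$$
lie in $\mathcal P_{l+1}$, and their midpoint depends on neither $G$ nor $\zeta$. On $G$, their average activation equals
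$$\tfrac12\big(\sigma(y^-)+\sigma(y^+)\big)+\tfrac{1-\alpha}2\zeta .$$
Layer $l+1$ thus has a cube with deviation $\lesssim\delta$ and $\Theta(n\delta)$ generators of length $(1-\alpha)r'/2$.

The generator length is $\gtrsim\delta^{3/2}$ at layer 2. Up to factors $n^{o(1)}$, each further layer multiplies it by $\sqrt n\,\delta=n^\varepsilon$ until it reaches $\delta$. This takes at most $\lceil1/(4\varepsilon)\rceil$ layers, a constant number, so layer $l_0$ has a good cube.

In both cases Lemma 7 shows that the leaf certifies no non-trivial specification. A certifying tree therefore has more than $\delta^{-k}$ leaves, which proves Theorem 1. ∎

## C Proof of Theorem 2 and Corollary 3

Fix a cell $t_0+[-\delta,\delta]^k$ and write $t=t_0+\tau$. Only polynomially many cells occur in Theorem 2, so the estimates below hold for all of them at once.

### C.1 The Recursion for the Bounds

Let $\Pi_l$ be the set of trajectories up to $z^l$ that start in the cell, obey the linear layers, and satisfy $f_u^-(z_u)\le h_u\le f_u^+(z_u)$ at every earlier neuron.

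**Lemma 8.** *Choose a point of the cell and one of the two lines at every neuron. The resulting forward pass lies in $\Pi_l$. The back-substitution interval of $z^l_u$ is its exact range on $\Pi_l$.*

*Proof.* Back-substitution only combines inequalities that define $\Pi_l$, so its bounds hold on $\Pi_l$. If a forward pass lies in $\Pi_l$, then $z_u^l\in[\underline z_u,\overline z_u]$, where $f_u^-\le f_u^+$. Either choice of line therefore extends it to $\Pi_{l+1}$. Each bound is attained by the forward pass that uses the lines and the input selected in computing it. ∎

Define
$$e_l(\tau)=\frac{s}{\sqrt{2\pi n}}\sum_u(f_u^+-f_u^-)(c^l_u+g^l_u\tau),\qquad E_1=0,\qquad E_{l+1}=E_l+e_l(0).$$
Then $E_l$ is $(l-1)$-adapted. Let $\nu=\|x(t_0)\|_2$, and let $\Gamma$ be the Gram matrix of the projections of $x_1,\dots,x_k$ orthogonal to $x(t_0)$. Let $Y=\|g\|_1$ for an independent $g\sim N(0,\Gamma)$.

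**Lemma 9.** *Let $n^{-2/3}\le\delta\le n^{-1/5}$. W.o.p. the following holds for every $l\le L+1$ such that $E_j\le n^{-1/5}$ for all $j<l$. For every neuron of layer $l$,*
$$\overline z_u-c_u^l\quad\text{and}\quad c_u^l-\underline z_u\quad\text{are both}\quad\delta\|g_u^l\|_1+(1+o(1))E_l.\tag{5}$$
*If also $l\le L$ and $E_l\le n^{-1/5}$, then uniformly in $\tau$,*
$$e_l(\tau)=(1+o(1))\,\frac B\nu\,\mathbb E_Y(\delta Y+E_l)^2.\tag{6}$$

*Proof.* Write $r_l=\delta+E_l$. Statement (5) is exact for $l=1$. We alternate between the two statements.

*From (5) to (6).* Condition on the earlier layers. By Lemma 8, the summand of neuron $u$ depends only on its own row of weights, so the summands are i.i.d. Set a summand to zero if its row violates (5) or has $\|g_u\|_1>\log^2n$. W.o.p. this changes nothing, and it has a negligible effect on the expectation computed next.

Put $R=\delta\|g_u\|_1+E_l$ and $y=g_u\tau$. Suppose first that the interval is exactly $c\pm R$. The summand vanishes for $|c|\ge R$, and otherwise equals
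$$(1-\alpha)\Big(\frac{(c+R)(y+R)}{2R}-\iota\cdot(c+y)\Big),$$
where $\iota=0$ for the fixed rule and $\iota=\mathbf 1_{c\ge0}$ for the area rule. Its integral over $c$ is $(1-\alpha)(R^2+Ry)$ for the fixed rule and $(1-\alpha)R^2/2$ for the area rule.

The actual endpoints differ from $c\pm R$ by $o(R)$. This changes the summand by $o(R)$, except on a set of values $c$ of measure $o(R)$, where the change is $O(R)$. The integral therefore changes by $o(R^2)$.

On the relevant range, the joint density of $(c,g)$ is $1+o(1)$ times its value at $(0,g)$. By Lemma 5(iii), the density of $c$ at zero tends to $1/(\sqrt{2\pi}\,\nu)$, and the conditional law of $g$ tends to $N(0,\Gamma)$. The term $Ry$ is odd in $g$ and averages to zero. The mean summand is thus
$$(1+o(1))\,\frac{\kappa(1-\alpha)}{\sqrt{2\pi}\,\nu}\,\mathbb E_Y(\delta Y+E_l)^2=\Theta(r_l^2).$$
The summands are non-negative and $\lesssim r_l$, and $nr_l\ge n^{1/3}$. Bernstein's inequality gives (6) at the corners of the cell. It holds throughout the cell because $e_l$ is affine.

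*From layers $1,\dots,l$ to (5) at layer $l+1$.* Let $I_j$ be the set of unstable neurons of layer $j\le l$. By (5) and Lemma 5, $|I_j|\lesssim nr_j$, and their intervals have length $\lesssim r_j$. For a trajectory in $\Pi_{l+1}$, the vector $\xi^j=h^j-D^jz^j$ is supported on $I_j$ and has entries $\lesssim r_j$ in absolute value. Unrolling the layers gives
$$z^j=c^j+g^j\tau+\rho^j,\qquad\rho^j=W^j\sum_{i<j}J_{j-1,i}\,\xi^i.\tag{7}$$

The sum in (7) has norm $\lesssim\sqrt n\,r_j^{3/2}$ and lies in a $(j-1)$-adapted subspace of dimension $\lesssim nr_j$. Restrict $W^j$ to this subspace and to any set of $n^{1+o(1)}r_j$ rows. The Gaussian norm bound, with a union bound over the sets of rows, shows that all these restrictions have norm $\lesssim\sqrt{r_j}$. By Cauchy–Schwarz, uniformly over trajectories,
$$\|\rho^j_{I_j}\|_1\lesssim\sqrt{nr_j}\cdot\sqrt{r_j}\cdot\sqrt n\,r_j^{3/2}=nr_j^{5/2}.\tag{8}$$

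Now take a row $\mathbf w$ of $W^{l+1}$, whose neuron has nominal value $c$ and gradient $g$. Let $b_{ju}=(\mathbf w^\top J_{l,j})_u$, so that $|b_{ju}|\lesssim n^{-1/2}$. Let $\xi^\pm_{ju}(\tau)$ be the value of $f_u^\pm(z)-D^j_{uu}z$ at $z=c^j_u+g^j_u\tau$. These functions of $z$ are 1-Lipschitz, so every trajectory satisfies
$$\xi_{ju}^-(\tau)-|\rho_u^j|\le\xi_u^j\le\xi_{ju}^+(\tau)+|\rho_u^j|.$$
By Lemma 8, for each $\tau$ there is a trajectory that uses the upper line exactly where $b_{ju}>0$, and the lower line elsewhere. Together with (7) and (8), this gives
$$\overline z=c+\max_\tau\big(g\tau+\Psi(\tau)\big)\pm n^{1/2+o(1)}r_l^{5/2},$$
where
$$\Psi(\tau)=\sum_{j\le l}\sum_{u\in I_j}\Big((b_{ju})_+\,\xi_{ju}^+(\tau)-(-b_{ju})_+\,\xi_{ju}^-(\tau)\Big).$$

By Lemma 5(iii), $(b_{ju})_+$ and $(-b_{ju})_+$ have the same mean $(1+o(1))s/\sqrt{2\pi n}$. By (5), $\xi_{ju}^+\ge\xi_{ju}^-$. Hence (6) gives $\mathbb E_{\mathbf w}\Psi(\tau)=(1+o(1))E_{l+1}$.

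As a function of $\mathbf w$, $\Psi(\tau)$ has Lipschitz constant $\lesssim\sqrt n\,r_l^{3/2}$. W.o.p. it is therefore within $n^{o(1)}r_l^{3/2}$ of its mean at all corners, and so for all $\tau$, since it is affine in $\tau$.

Finally, (6) gives $E_{l+1}=\Omega(\sqrt n\,r_l^2)$. Relative to $E_{l+1}$, the two errors are $\lesssim r_l^{1/2}$ and $\lesssim(nr_l)^{-1/2}$, which are both polynomially small. This proves the upper endpoint in (5). Replacing $\mathbf w$ by $-\mathbf w$ proves the lower one. ∎

### C.2 Wide Bounds Stay Wide

**Lemma 10.** *Let $\delta\ge n^{-2/3}$. W.o.p., if $\delta>n^{-1/5}$ or $E_l>n^{-1/5}$ for some $l\le L$, then every output interval contains $c_i^{L+1}\pm\Omega(n^{1/10})$.*

*Proof.* Let $w=n^{-1/5}/2$ and $K_l=\{u:|c^l_u|\le w/2,\ \|g_u^l\|_1\ge1\}$, so that $|K_l|=\Theta(nw)$. In some hidden layer $l$, the interval of every $u\in K_l$ contains $c_u^l\pm w$. If $\delta>n^{-1/5}$, this holds for $l=1$. Otherwise it follows from (5) at the first $l$ with $E_l>n^{-1/5}$.

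For these neurons the chord exceeds $\sigma(c_u^l)$ by at least $(1-\alpha)w/4$. Starting from the true trajectory at $t_0$, we may raise any subset of their activations by this amount. In each row of $W^{l+1}$, the positive entries on $K_l$ and the negative entries on $K_l$ both have total magnitude $\Omega(\sqrt n\,w)$ w.o.p. All intervals of layer $l+1$ therefore extend by $\Omega(\sqrt n\,w^2)=\Omega(n^{1/10})$ on both sides of the true value. This exceeds $w$, so the argument repeats up to the output. ∎

### C.3 The Polynomials

The polynomial $P_L$ is monic of degree $2^L$, has non-negative coefficients, and is divisible by $a^2$. In particular,
$$P_L(\lambda a)\ge\lambda^2P_L(a)\qquad(\lambda\ge1).\tag{9}$$

**Lemma 11.** *Let $y=\Theta(\sqrt n)$ and $a_*=P_L^{-1}(y)$.*

*(i) $a_*=n^{2^{-L-1}+o(1)}$.*

*(ii) For fixed $K\ge1$, $P_L^{-1}(Ky)/a_*=K^{2^{-L}}+o(1)$.*

*(iii) If $L/\log\log n\to\infty$, then $La_*\to T$.*

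*Proof.* (i) The sums $S_l=a+P_l(a)$ satisfy $S_{l+1}\le S_l+S_l^2$. Hence $1+S_{l+1}\le(1+S_l)^2$, and $S_L\le2a$ whenever $a\le1/(4L)$. Also $P_L(a)\ge a^{2^L}$. Thus
$$\max\{1/(4L),\ y^{2^{-L}}-1\}\le a_*\le y^{2^{-L}}.$$

(ii) By passing to subsequences, assume that $L$ is constant or tends to infinity. If it is constant, then $a_*\to\infty$ and the leading term of $P_L$ gives the claim.

Otherwise fix $j$. At $a=a_*=n^{o(1)}$ we have $S_{L-j}\ge y^{2^{-j}}-1$. The square term therefore dominates the last $j$ steps, and $y=(1+o(1))P_{L-j}(a_*)^{2^j}$. For $\lambda\ge1$,
$$P_L(\lambda a_*)\ge P_{L-j}(\lambda a_*)^{2^j}\ge(1-o(1))\lambda^{2^j}y .$$
The ratio lies between $1$ and $K^{2^{-j}}+o(1)$ for every $j$, so it tends to 1.

(iii) The numbers $y_l=P_l(a)/a$ satisfy $y_{l+1}=y_l+af(y_l)$, where $f(v)=1+2\mu v+v^2$. Let $\Phi(v)=\int_0^v1/f$, so that $\Phi(\infty)=T$. Each step increases $\Phi(y_l)$ by at most $a$. If $La=T-\epsilon$ for a fixed $\epsilon\in(0,T)$, then $y_L$ is bounded and $P_L(a)\to0$.

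Now let $La=T+\epsilon$ and $H=4/\epsilon$. While $y_l\le H$, each step increases $\Phi(y_l)$ by $(1-o(1))a$. So $P_l\ge Ha$ after at most $(T+o(1))/a$ steps. Since $P_{l+1}\ge P_l+P_l^2$, the reciprocal $1/P_l$ then falls by at least $\frac12$ per step until $P_l\ge1$. This takes at most $\epsilon/(2a)+1$ steps. A further $O(\log\log n)$ steps give $P_l>n$. The total is less than $L$, so $a_*<(T+\epsilon)/L$. ∎

### C.4 Counting Cells

*Proof of Theorem 2.* Let $k=1$, so that $Y=\nu\omega|Z|$ for a standard Gaussian $Z$, and $\mathbb E|Z|=\mu$. If (6) held exactly with a constant $B'$ in place of $B$, the solution would be $E_{l+1}=(\nu/B')P_l(B'\omega\delta)$. The recursion is monotone. As long as Lemma 9 applies, the actual $E_{l+1}$ therefore lies between two such solutions with $B'=(1\pm o(1))B$. Put
$$\delta_*(t,\gamma)=\frac{P_L^{-1}(B\gamma/\nu(t))}{B\,\omega(t)}=n^{-\beta_L+o(1)},$$
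where the estimate is Lemma 11(i). Fix a small $\epsilon>0$.

Suppose that $n^{-2/3}\le\delta\le(1-\epsilon)\delta_*(t_0,\gamma_-)$. By (9), the upper solution is at most $(1-\epsilon)\gamma_-$ at the output. It cannot exceed $n^{-1/5}$ at a hidden layer, since its next value would be $\Omega(n^{1/10})$. So Lemma 9 applies to all layers, and the cell is accepted by (5).

Suppose that $\delta\ge(1+\epsilon)\delta_*(t_0,\gamma_+)$. Either Lemma 10 applies, or Lemma 9 and (9) give $E_{L+1}\ge(1+\epsilon)\gamma_+$. In both cases the cell is rejected.

By (9), $\log\delta_*(t,\gamma)$ is Lipschitz in $t$, uniformly in $n$. Hence $\delta_*$ varies by a factor $1+o(1)$ on any accepted cell. Each accepted cell contributes at most $1+\epsilon+o(1)$ to $\int dt/(2\delta_*(t,\gamma_+))=\mathcal N(\gamma_+)$. Conversely, we can partition $[0,1]$ into cells of half-length $(1-2\epsilon+o(1))\delta_*(t,\gamma_-)$ with endpoints in $n^{-2}\mathbb Z$, and all of them are accepted. Letting $\epsilon\to0$ proves (b).

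For general $k$, choose a constant $C$ with $\mathbb EY\le C\mu$ and $\mathbb EY^2\le C^2$ for all $t_0$. The recursion is then dominated by the one-parameter recursion with $\omega=C/\nu$. The acceptance argument uses only this upper bound, so all cubes of a common half-width $n^{-\beta_L+o(1)}$ are accepted. This proves (a). ∎

*Proof of Corollary 3.* Lemma 11(ii) gives $\mathcal N(\gamma_-)/\mathcal N(\gamma_+)=(\gamma_+/\gamma_-)^{2^{-L}}+o(1)$, which proves (i). Passing from the area rule to the fixed rule doubles $B$. By the same lemma, this multiplies $\mathcal N$ by $2^{1-2^{-L}}+o(1)$, which proves (ii). Under the hypothesis of (iii), Lemma 11(iii) and $\int_0^1\omega=\vartheta$ give $\mathcal N(\gamma)=(1+o(1))B\vartheta L/(2T)$ for every fixed $\gamma$. ∎

## D Proof of Theorem 4

For all real $c$ and $y$,
$$|\sigma(c+y)-\sigma(c)-\sigma'(c)y|\le(|y|-|c|)_+.\tag{10}$$
Fix $t=t_0+\tau$ in the cell and let $\rho^l=z^l(t)-c^l-g^l\tau$. Then $\rho^1=0$ and
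$$\rho^{l+1}=W^{l+1}\big(\sigma(c^l+g^l\tau+\rho^l)-\sigma(c^l)-D^lg^l\tau\big).$$
By (10) and the Lipschitz property of $\sigma$, the bracket has norm at most $\|\rho^l\|_2+\|q^l\|_2$. Induction gives $\|\rho^l\|_2\le R_l$.

Let $\xi^l=\sigma(z^l(t))-\sigma(c^l)-D^l(z^l(t)-c^l)$. Unrolling the layers gives
$$z^{L+1}(t)=c^{L+1}+g^{L+1}\tau+\sum_{l=1}^LA^l\xi^l .$$
By (10), $|\xi_u^l|\le(d_u^l-|c_u^l|+|\rho_u^l|)_+$. On $V_l$ this is at most $q_u^l+|\rho_u^l|$. Outside $V_l$ it is at most $(|\rho_u^l|-\delta)_+\le(\rho_u^l)^2/(4\delta)$. Summing against $|A^l_{iu}|$ and applying Cauchy–Schwarz on $V_l$ proves (1).

Now take Gaussian weights and $n^{-1/2}\le\delta\le n^{-1/5}$. By Lemma 5, w.o.p.
$$d_u^l\lesssim\delta,\qquad|V_l|\lesssim n\delta,\qquad|A^l_{iu}|\lesssim n^{-1/2}.$$
The vector $q^l$ is supported on $V_l$, so $\|q^l\|_2\lesssim\sqrt n\,\delta^{3/2}$. Since $3^L=n^{o(1)}$, also $R_l\lesssim\sqrt n\,\delta^{3/2}$. Each of the three terms under the sum in (1) is therefore $\lesssim\sqrt n\,\delta^2$, and the whole right-hand side is at most $n^{o(1)}(\delta+\sqrt n\,\delta^2)$. This is $o(1)$ for a suitable $\delta=n^{-1/4-o(1)}$. A union bound over the $n^{k/4+o(1)}$ cells completes the proof. ∎
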